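# Two-Sided Span Bounds for Multiclass Universum SVM in Subcubic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove upper and lower span bounds on the leave-one-out error of the multiclass Universum SVM (MU-SVM), with no assumption on the support vectors. The two bounds differ only on samples whose leave-one-out margin is within $2\varepsilon$ of zero. For $N$ samples and fixed model parameters they cost $\tilde O(\sqrt N/\varepsilon)$ matrix multiplications, or $\tilde O(N^{2.76}/\varepsilon)$ operations. If the margins have bounded density at zero, we obtain the leave-one-out error exactly in $\tilde O(N^{2.94})$ operations. For well-conditioned kernels, polylogarithmically many multiplications suffice.

## 1. Introduction

Classifiers often have to be trained on few samples with many features. Universum learning addresses this setting with unlabeled samples that belong to none of the classes. Dhar, Cherkassky and Shah (2018), henceforth DCS, introduced a multiclass version, MU-SVM. It has four tunable parameters, so its success depends on a reliable error estimate. The leave-one-out (l.o.o) error is the natural choice, but it calls for one fit per training sample.

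Earlier work reduces this cost in two ways. The *analytic approach* bounds the l.o.o error from one fit (Jaakkola & Haussler, 1999; Joachims, 2000; Vapnik & Chapelle, 2000; Sarafis et al., 2018). DCS give two such span bounds. Their Theorem 1 costs $O(N^4)$ and counts every bounded (Type 2) training support vector as an error. Their Theorem 2 costs $O(N^3)$ but assumes that (i) leaving out a sample changes no support vector's type, and (ii) each unbounded (Type 1) support vector has only two nonzero dual variables. DCS acknowledge that these assumptions usually fail. Okumura et al. (2015) give two-sided bounds from one fit, but their width need not be small.

The *refitting approach* speeds up the l.o.o fits themselves. Cauwenberghs & Poggio (2000) follow the solution path, and Franc et al. (2008) stop each fit once its prediction is certain. Wang & Zou (2022) share one factorization among all fits; see also Zhang et al. (2026). Each of their iterations costs $O(N^2)$ per left-out sample. We know of no subcubic worst-case guarantee for this approach, even for the binary SVM.

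This paper combines the two approaches and makes four contributions.

1. We define a regularized span that lets every sample change type. It gives a two-sided l.o.o bound of any prescribed tightness, for every data set, in subcubic time (Section 3.3, Theorem 1). This removes both assumptions of DCS.
2. We show that a sweep of an accelerated coordinate method, for all left-out samples together, costs about one matrix multiplication (Section 3.2). This saves a factor $\sqrt N$ over the best refitting guarantee known to us.
3. Under a density condition, we compute the l.o.o error exactly in subcubic time (Section 3.3, Theorem 2).
4. We show that Theorem 1 of DCS is false as stated. We also show that our cost for well-conditioned kernels is optimal unless triangles can be detected faster than matrices can be multiplied (Section 4).

Section 5 concludes, and Appendix A contains the proofs. Our results include the Crammer–Singer SVM and the binary SVM without bias as special cases.

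## 2. Multiclass SVM

Let $(x_i,y_i)_{i=1}^n$ be training samples with $y_i\in\{1,\dots,L\}$, and let $\phi$ be a feature map into a Hilbert space. A model $w=(w_1,\dots,w_L)$ has scores $w(x)=(\langle w_l,\phi(x)\rangle)_{l=1}^L$ and predicts a class with the largest score. The margin of a score vector $f$ for class $y$ is
$$M_y(f)=f_y-\max_{l\ne y}f_l .$$
The SVM of Crammer & Singer (2001) minimizes $\frac12\|w\|^2+\sum_{i\le n}\ell_i(w(x_i))$, where
$$\ell_i(f)=C\,[1-M_{y_i}(f)]_+\qquad(i\le n).$$

## 3. Multiclass Universum SVM

### 3.1 Formulation

MU-SVM adds $m\ge0$ universum samples $x_{n+1},\dots,x_N$, where $N=n+m$. For $C,C^*>0$ and $\Delta\ge0$, it minimizes
$$F(w)=\tfrac12\|w\|^2+\sum_{i=1}^N\ell_i(w(x_i)),\qquad 
\ell_i(f)=C^*\sum_{k=1}^L\big[\max_l f_l-f_k-\Delta\big]_+\quad(i>n).$$
This is formulation (2) of DCS with the slack variables eliminated. Let $K$ be the $N\times N$ kernel matrix, and let $R>0$ satisfy $K_{ii}\le R^2$ for all $i$.

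DCS pass to the dual by making $L$ copies of each universum sample. That enlarges the kernel matrix and makes it singular, so we keep one dual block per sample. Put
$$P_i=\Big\{a\in\mathbb R^L:\ \sum_l a_l=0,\ \ a_l\le C_{il}\ \text{ for all } l\Big\},$$
with the following data.

| | $C_{il}$ | $c_i(a)$ | $\Lambda_i$ |
|---|---|---|---|
| training, $i\le n$ | $C\,\mathbb 1[l=y_i]$ | $-a_{y_i}$ | $\sqrt2\,C$ |
| universum, $i>n$ | $C^*$ | $\frac\Delta2\lVert a\rVert_1$ | $LC^*$ |

**Proposition 1.** *For every $i$,*
$$\ell_i(f)=\max_{a\in P_i}\{-\langle a,f\rangle-c_i(a)\},\tag{1}$$
*and $\|a\|\le\Lambda_i$ on $P_i$. For $q>0$ and $v\in\mathbb R^L$, the minimizer of $c_i(a)+\frac q2\|a\|^2-\langle v,a\rangle$ over $P_i$ can be found in $O(L\log L)$ operations.*

We treat dual variables as $N\times L$ matrices with rows $a_i$ and use the Frobenius inner product. By (1), the dual problem is to maximize
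$$W(a)=-\tfrac12\langle a,Ka\rangle-\sum_i c_i(a_i)\qquad\text{over }P=P_1\times\dots\times P_N .$$
Let $\alpha$ be a maximizer. Every $a\in P$ satisfies $\|a\|\le\Gamma$, where
$$\Gamma^2=\sum_i\Lambda_i^2=2nC^2+mL^2C^{*2}.$$
If $LC^*=O(C)$, then $\Gamma=O(C\sqrt N)$. The choice $C^*=Cn/(mL)$ of DCS gives $\Gamma\le C\sqrt{3n}$ whenever $m\ge n$.

### 3.2 Computational implementation

We count operations on real numbers, with $K$ and $\alpha$ given. Fix $\omega>2$ such that $N\times N$ matrices can be multiplied in $O(N^\omega)$ operations. One may take $\omega=2.372$ (Vassilevska Williams et al., 2024), or any $\omega>9/4$ (OpenAI, 2026a). The notation $\tilde O$ hides powers of $\log\big(NL(1+\Delta)(1+R^2\Gamma)/\varepsilon\big)$, where $\varepsilon\le1$ is the accuracy.

The span computations will be $b$ problems of the form
$$\min_a\ \tfrac12\langle a,Ga\rangle+\sum_i h_i(a_i).\tag{2}$$
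The matrix $G\succeq0$ is common to all problems and has $G_{ii}\le R^2$. The functions $h_i$ may differ between problems. Each is closed and $\nu$-strongly convex, with nonempty domain contained in $P_i$. Put
$$\kappa=\max\{1,R/\sqrt\nu\},\qquad\tau=\frac1{N\kappa},\qquad\theta=\frac1{1+\tau}.$$
Write $e_i\delta$ for the matrix whose row $i$ is $\delta$ and whose other rows are zero.

> **Algorithm 1.** Each problem keeps a pair $(a,u)$, starting from a feasible $a$ and $u=0$. One *sweep* consists of $N$ repetitions of these steps.
>
> 1. Draw $i$ uniformly from $\{1,\dots,N\}$, independently of the past. **Use the same $i$ in all $b$ problems.**
> 2. In each problem, set $p=(G(a+\theta u))_i$ and
> $$\delta=\arg\min_{\delta'}\Big\{h_i(a_i+\delta')+\langle p,\delta'\rangle+\frac{\theta G_{ii}}{2\kappa}\|\delta'\|^2\Big\}.$$
> 3. In each problem, update $a\leftarrow a+e_i\delta$ and $u\leftarrow\theta u+(\theta/\kappa-1)e_i\delta$.

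For one problem this is a dual form of Point-SAGA (Defazio, 2016), stored in two vectors in the manner of Lee & Sidford (2013). The next lemma adapts Defazio's analysis.

**Lemma 1.** *Let $a^*$ solve (2). After $q$ sweeps, $a$ is feasible and*
$$\mathbb E\|a-a^*\|^2\le14N\kappa^3\Gamma^2e^{-q/(2\kappa)}.$$

The rate depends on the diagonal of $G$. A full-gradient method depends instead on the largest eigenvalue, which can be $N$ times larger. On the other hand, a sweep is sequential, since each step depends nonlinearly on the earlier ones. With common indices, this dependence passes through one triangular matrix shared by all problems, and fast multiplication applies.

**Lemma 2.** *Let $0<k\le1$ and $\omega_k\ge2$ be such that an $s\times s$ matrix can be multiplied by an $s\times\lceil s^k\rceil$ matrix in $O(s^{\omega_k})$ operations. If each minimization in step 2 costs $O(L\log L)$, then one sweep for all $b$ problems costs*
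$$\tilde O\big(LN^{\omega_k}(1+b/N^k)\big).$$
*In particular, it costs $\tilde O(LN^\omega)$ when $b\le N$.*

### 3.3 Model selection

For $t\le n$, let $F^t$ be $F$ without its $t$-th loss, and let $w^t$ minimize $F^t$. The *l.o.o margin* is $m_t=M_{y_t}(w^t(x_t))$. The l.o.o error $R_{l.o.o}$ is the fraction of indices $t\le n$ for which $w^t$ misclassifies $x_t$, under any rule for ties. The corresponding dual maximizes $W$ over $P^t=\{a\in P:a_t=0\}$. Let $\alpha^t$ be its solution nearest to $\alpha$, and put
$$B=\max_{t\le n}\|\alpha-\alpha^t\|\le2\Gamma .$$

**Definition 1 (Regularized span).** Call $\beta$ *admissible for $t$* if $\alpha-\beta\in P^t$. For $\gamma>0$, define
$$S_{t,\gamma}^2=\min_{\beta\text{ admissible}}\Big\{\langle\beta,(K+\gamma I)\beta\rangle+2\sum_{i\ne t}\pi_i(\beta_i)\Big\},$$
where $\pi_i(\beta_i)=c_i(\alpha_i-\beta_i)-c_i(\alpha_i)-\langle\beta_i,(K\alpha)_i\rangle$. Denote the minimizer by $\beta^{t,\gamma}$.

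The span of DCS minimizes $\langle\beta,K\beta\rangle$ and lets only Type 1 support vectors move. Here every sample may move, at the price $\pi_i$. Chapelle et al. (2002) added a ridge term to make the span smooth in the model parameters. Ours serves as dual smoothing, as in Shalev-Shwartz & Zhang (2014). Expanding $W$ shows that
$$\alpha-\beta^{t,\gamma}=\arg\min_{a\in P^t}\Big\{-W(a)+\frac\gamma2\|a-\alpha\|^2\Big\}.\tag{3}$$

For admissible $\beta$, put $a=\alpha-\beta$ and $f=Ka$. Define a predicted margin, a gap and a radius by
$$\hat m_t(\beta)=M_{y_t}(f_t),\qquad g_t(\beta)=\sum_{i\ne t}\big[\ell_i(f_i)+c_i(a_i)+\langle a_i,f_i\rangle\big],\qquad r_t(\beta)=\sqrt{2K_{tt}\,g_t(\beta)}.$$
Each term of $g_t$ is nonnegative by (1).

**Lemma 3.** *Let $H=3NR^2\Gamma+(1+\Delta)\sqrt{NL}$. For every admissible $\beta$ and every $\gamma>0$:*

*(a)* $|m_t-\hat m_t(\beta)|\le r_t(\beta)$;

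*(b)* $g_t(\beta)\le2\gamma\Gamma B+H\|\beta-\beta^{t,\gamma}\|$.

Part (a) is the duality-gap ball used in safe screening (Ndiaye et al., 2017). Part (b) shows that the regularized span makes this ball small. Together with Lemmas 1 and 2, they give the main result.

**Theorem 1.** *Take any data set and any $\varepsilon\in(0,1]$. Let $\mu\ge0$ be a given number with $K\succeq\mu I$; the value $\mu=0$ is always allowed. A randomized procedure finds, for every $t\le n$, an admissible $\beta$ with $r_t\le\varepsilon$. The sets*
$$\Psi^-=\{t:\hat m_t+r_t<0\},\qquad\Psi^+=\{t:\hat m_t-r_t\le0\}$$
*always satisfy*
$$\frac{|\{t:m_t<-2\varepsilon\}|}n\ \le\ \frac{|\Psi^-|}n\ \le\ R_{l.o.o}\ \le\ \frac{|\Psi^+|}n\ \le\ \frac{|\{t:m_t\le2\varepsilon\}|}n.\tag{4}$$
*The expected total cost is*
$$\tilde O\left(LN^\omega\Big(1+\min\Big\{\frac{R^2\sqrt{\Gamma B}}\varepsilon,\ \frac R{\sqrt\mu}\Big\}\Big)\right).\tag{5}$$
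*In particular, if $LC^*=O(C)$, the cost is $\tilde O\big(L(1+CR^2)N^{\omega+1/2}/\varepsilon\big)$ for every data set.*

Only the running time is random. The theorem covers both support vector types, any number of active classes and singular kernels. The procedure does not need to know $B$. When $LC^*$ and $B$ are $O(C)$, the exponent $\omega+1/2$ improves to $\omega+1/4$.

The two bounds in (4) can be made to coincide if near ties are rare.

**Assumption.** There is $\rho\ge1$ such that $\mathbb E\,|\{t:|m_t|\le s\}|\le\rho ns$ for all $s>0$.

For a fixed data set the expectation is dropped, and some $\rho$ exists whenever no $m_t$ is zero. For i.i.d. training samples independent of the universum, the assumption says that the test margin of the machine trained on $n-1$ samples lies in $[-s,s]$ with probability at most $\rho s$. It puts no restriction on changes of support vectors. For random data, $R$ and $\mu$ denote nonrandom bounds.

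**Theorem 2.** *Under the Assumption, $R_{l.o.o}$ and the set of l.o.o errors can be computed exactly, at expected cost*

*(a)* $\tilde O(LN^\omega R/\sqrt\mu)$, *if $K\succeq\mu I$ for a given $\mu>0$;*

*(b)* $\tilde O\big(\rho\,(1+R^2\Gamma/\sqrt N)\,N^{2.94}\big)$, *for arbitrary $K$ and fixed $L$.*

*Here $\rho$ replaces $1/\varepsilon$ in the hidden logarithms.*

Part (b) uses the multiplication bounds of OpenAI (2026a,b). Those of Vassilevska Williams et al. (2024) already give the exponent $2.99$.

Part (a) suits high-dimensional data. For example, take the linear kernel in dimension $d\ge5N$, and add independent $\mathcal N(0,\sigma^2I/d)$ noise to $N$ arbitrary points. Project onto the orthogonal complement of those points and apply the Gaussian singular value bound (Davidson & Szarek, 2001, Theorem II.13). This gives $K\succeq0.09\sigma^2I$ with probability at least $1-e^{-d/100}$.

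## 4. Comparative Results

The comparisons below are analytic; we report no experiments.

### 4.1 Comparison with the earlier span bound

A training sample has Type 1 if $0<\alpha_{ty_t}<C$, and Type 2 if $\alpha_{ty_t}=C$. Theorem 1 of DCS bounds $nR_{l.o.o}$ by the number of Type 2 samples plus the number of Type 1 samples with $S_t\max\{\sqrt2D,1/\sqrt C\}\ge1$. Here $S_t$ is their span, and $D$ is the diameter of the smallest ball containing the training samples.

**Proposition 2.** *On some data set this bound equals $1/3$, while $R_{l.o.o}=1$ and every $m_t\le-0.4$.*

Their proof needs a Type 1 support vector in the l.o.o solution, and there may be none. On the same data set, both bounds in (4) equal $1$ for every $\varepsilon<0.2$.

### 4.2 Comparison of computation costs

Table 1 fixes $L$, $R$, $C$ and $C^*$, and omits logarithmic factors.

**Table 1.** Guarantees for the l.o.o error.

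| Method | Condition | Output | Cost |
|---|---|---|---|
| DCS, Theorem 1 | see Proposition 2 | upper bound | $N^4$ |
| DCS, Theorem 2 | (i) and (ii) | upper bound | $N^3$, or $N^\omega$ with fast inversion |
| Refits by Lee et al. (2019) | none | all $m_t$ within $\varepsilon$ | $N^{\omega+1}$ at best |
| Refits by Shalev-Shwartz & Zhang (2014) | none | all $m_t$ within $\varepsilon$ | $N^{3.5}/\varepsilon$ |
| **Theorem 1** | none | all $m_t$ within $\varepsilon$ | $N^{\omega+1/2}/\varepsilon$ |
| **Theorem 2(b)** | $\rho=O(1)$ | exact value | $N^{2.94}$ |
| **Theorem 2(a)** | $\mu=\Omega(1)$, $\rho=N^{O(1)}$ | exact value | $N^\omega$ |

### 4.3 Optimality for well-conditioned kernels

**Proposition 3.** *Suppose $R_{l.o.o}$ can be computed from $K$ and $\alpha$ in time $T(N)$ whenever $L=2$, $m=0$, $C=1$, $\frac12I\preceq K\preceq2I$ and the Assumption holds with $\rho=N^{15}$. Then a triangle in a $p$-vertex graph can be detected in time $T(2p)+O(p^2)$.*

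Triangles can be detected by matrix multiplication (Itai & Rodeh, 1978), and we know of no polynomially faster method for dense graphs. Lowering the exponent in Theorem 2(a) below that of matrix multiplication would supply one. The idea of reading triangles from the inverse of a perturbed identity matrix is due to Musco et al. (2018).

## 5. Conclusions

A regularized span gives l.o.o bounds for MU-SVM that are valid on every data set, two-sided, and tight to any prescribed margin. For fixed parameters and accuracy their cost is subcubic. Under a density condition, so is the cost of the exact l.o.o error.

The savings rely on fast matrix multiplication and are asymptotic. The general cost also grows linearly with $CR^2$. We do not know whether the exact l.o.o error can be computed in subcubic time with no condition on near ties.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

**Training samples.** The set $P_i$ is the simplex with vertices $C(e_{y_i}-e_l)$, $l=1,\dots,L$. The objective in (1) equals $0$ at the vertex $l=y_i$ and $C(1+f_l-f_{y_i})$ at the others. This proves (1) and the norm bound.

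**Universum samples.** Let $\bar f=\max_lf_l$. For $a\in P_i$ the entries sum to zero, so $c_i(a)=\Delta\sum_k[a_k]_+$ and
$$-\langle a,f\rangle-c_i(a)=\sum_ka_k(\bar f-f_k)-\Delta\sum_k[a_k]_+\le\sum_k[a_k]_+(\bar f-f_k-\Delta)\le\ell_i(f).$$
For equality, put $a_k=C^*$ wherever $\bar f-f_k>\Delta$, place the balancing negative entry at a maximizer of $f$, and set the other entries to zero. The vertices of $P_i$ are $C^*(\mathbf 1-Le_l)$, with norm $C^*\sqrt{L(L-1)}\le\Lambda_i$.

**The minimization.** Attach a multiplier $\lambda$ to $\sum_la_l=0$. The coordinates then separate. Their minimizers are $a_l(\lambda)=\min\{C_{il},s_l(\lambda)/q\}$, where
$$s_l(\lambda)=\begin{cases}v_l+\mathbb 1[l=y_i]-\lambda,&i\le n,\\ \operatorname{sign}(v_l-\lambda)\,\big[|v_l-\lambda|-\Delta/2\big]_+,&i>n.\end{cases}$$
The sum $\sum_la_l(\lambda)$ is continuous, nonincreasing and piecewise linear. It takes both signs and has at most $3L$ breakpoints. Sorting them and bisecting locates a root in $O(L\log L)$ operations. ∎

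### A.2 Proof of Lemma 1

Step 2 preserves feasibility. Write $z=a-a^*$, $v=z+u$ and $\|v\|_G^2=\langle v,Gv\rangle$. Define
$$d_j=\frac{2\nu}\kappa+\frac{G_{jj}}{\kappa^2},\qquad V=(1+\tau)^2\|v\|_G^2+\sum_jd_j\|z_j\|^2 .$$
Since $R^2\le\kappa^2\nu$, we have $2\nu/\kappa\le d_j\le3\nu$. A superscript $+$ denotes the value after one step with index $i$.

**First**, step 3 gives
$$a^++u^+=a+\theta u+(\theta/\kappa)e_i\delta.\tag{6}$$
The optimality condition of step 2 is therefore $-(G(a^++u^+))_i\in\partial h_i(a_i^+)$. We also have $-(Ga^*)_i\in\partial h_i(a_i^*)$. Strong convexity yields
$$-\langle(Gv^+)_i,z_i^+\rangle\ge\nu\|z_i^+\|^2.\tag{7}$$

**Second**, subtract $a^*$ from (6), multiply by $1+\tau$, and use $\delta=z_i^+-z_i$. This gives
$$(1+\tau)v^+-\frac{e_iz_i^+}\kappa=v+\Big(\tau z-\frac{e_iz_i}\kappa\Big).$$
By (7), the squared $G$-seminorm of the left side is at least $(1+\tau)^2\|v^+\|_G^2+d_i\|z_i^+\|^2$. On the right, $e_iz_i/\kappa$ has mean $\tau z$ over $i$. Bounding its variance by its second moment, we get
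$$\mathbb E_i\big[(1+\tau)^2\|v^+\|_G^2+d_i\|z_i^+\|^2\big]\le\|v\|_G^2+\frac1{N\kappa^2}\sum_jG_{jj}\|z_j\|^2 .$$

**Third**, the rows $j\ne i$ of $z$ do not change. Their expected contribution to $V^+$ is $(1-1/N)\sum_jd_j\|z_j\|^2$. Hence
$$\mathbb E_iV^+\le\|v\|_G^2+\sum_j(d_j-2\nu\tau)\|z_j\|^2\le(1-\tau/2)V.$$
The last step uses $d_j\le3\nu$ and $(1+\tau)^{-2}\le1-\tau/2$, valid for $0<\tau\le1$.

Initially $v=z$ and $\|z\|\le2\Gamma$. Since $\|G\|_{\rm op}\le NR^2\le N\kappa^2\nu$, the initial value of $V$ is at most $28N\kappa^2\nu\Gamma^2$. After $qN$ steps its expectation has shrunk by a factor of at least $e^{q/(2\kappa)}$. The inequality $V\ge(2\nu/\kappa)\|z\|^2$ finishes the proof. ∎

### A.3 Proof of Lemma 2

Draw the indices $i_1,\dots,i_N$ of the sweep in advance. In one problem, let $(a^0,u^0)$ be the state at the start of the sweep, and let $p_j,\delta_j$ be the values at step $j$. Unrolling step 3 gives
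$$p_j=(Ga^0)_{i_j}+\theta^j(Gu^0)_{i_j}+\sum_{j'<j}T_{jj'}\delta_{j'},\qquad T_{jj'}=\big(1+(\theta/\kappa-1)\theta^{j-j'}\big)G_{i_ji_{j'}}.\tag{8}$$
The matrix $T$ is the same for all problems and is formed in $O(N^2)$ operations.

Place the problems side by side, so that $p_j$ and $\delta_j$ become rows of length $bL$. Initialize an accumulator for each $p_j$ with the first two terms of (8). This takes two products of $G$ with an $N\times bL$ matrix.

We process an interval $I$ of steps recursively, beginning with $I=\{1,\dots,N\}$. The invariant is that, on entry, all steps before $I$ have been performed and their contributions have been added to the accumulators in $I$.

- If $I=\{j\}$, its accumulator equals $p_j$. Compute $\delta_j$ in every problem and update the stored row $a_{i_j}$. This also handles repeated indices correctly.
- Otherwise, split $I$ into consecutive halves $I_1,I_2$. Process $I_1$, add $T_{I_2,I_1}\delta_{I_1}$ to the accumulators in $I_2$, and process $I_2$.

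The invariant is preserved, so the recursion reproduces Algorithm 1 exactly. At the end, set $u=\theta^Nu^0+(\theta/\kappa-1)\sum_j\theta^{N-j}e_{i_j}\delta_j$.

A recursion level with blocks of size $s$ has $O(N/s)$ products. Splitting the $bL$ columns into groups of $\lceil s^k\rceil$, each product costs $O(s^{\omega_k}(1+bL/s^k))$. Since $\omega_k\ge1+k$, the level costs
$$O\big(Ns^{\omega_k-1}+bLNs^{\omega_k-1-k}\big)=O\big(N^{\omega_k}+bLN^{\omega_k-k}\big).$$
The two initial products obey the same bound, and there are $O(\log N)$ levels. The leaves and the update of $u$ cost $O(NbL\log L)$. ∎

### A.4 Proof of Lemma 3

**(a)** Let $a=\alpha-\beta$, and let $w_a$ have components $\sum_ia_{il}\phi(x_i)$. Then $w_a(x_i)=(Ka)_i$ and $g_t(\beta)=F^t(w_a)-W(a)$. By (1),
$$F^t(w^t)\ge\tfrac12\|w^t\|^2-\langle w^t,w_a\rangle-\sum_ic_i(a_i)=W(a)+\tfrac12\|w^t-w_a\|^2 .$$
Strong convexity gives $F^t(w_a)\ge F^t(w^t)+\frac12\|w^t-w_a\|^2$. Together these yield $\|w^t-w_a\|^2\le g_t(\beta)$.

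The two score vectors at $x_t$ therefore differ by at most $\sqrt{K_{tt}g_t(\beta)}$. The function $M_y$ is a minimum of linear forms of norm $\sqrt2$, so it is $\sqrt2$-Lipschitz. This proves (a).

**(b)** First take $\beta=\beta^{t,\gamma}$, with $a=\alpha-\beta$ and $f=Ka$. Comparing $a$ with $\alpha^t$ in (3), and using $W(a)\le W(\alpha^t)$, gives $\|\beta\|\le B$.

For $i\ne t$, optimality in (3) says that $a_i$ minimizes $c_i(\cdot)+\langle\cdot,f_i-\gamma\beta_i\rangle$ over $P_i$. So for every $a'\in P_i$,
$$-\langle a',f_i\rangle-c_i(a')+c_i(a_i)+\langle a_i,f_i\rangle\le\gamma\langle a_i-a',\beta_i\rangle\le2\gamma\Lambda_i\|\beta_i\|.$$
Maximize over $a'$ using (1), sum over $i\ne t$, and apply Cauchy–Schwarz. This gives $g_t(\beta^{t,\gamma})\le2\gamma\Gamma B$.

For general admissible $\beta$,
$$g_t(\beta)=\sum_{i\ne t}\ell_i((Ka)_i)+\langle a,Ka\rangle+\sum_ic_i(a_i).$$
By Proposition 1, $\ell_i$ is $\Lambda_i$-Lipschitz. On $P^t$ the three terms thus have Lipschitz constants at most $\Gamma\|K\|_{\rm op}$, $2\Gamma\|K\|_{\rm op}$ and $(1+\Delta)\sqrt{NL}$. Their sum is at most $H$, since $\|K\|_{\rm op}\le NR^2$. ∎

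### A.5 Proof of Theorem 1

**The inequalities.** By Lemma 3(a), $m_t$ lies in $[\hat m_t-r_t,\hat m_t+r_t]$, an interval of length at most $2\varepsilon$. Sample $t$ is an error if $m_t<0$, and is not an error if $m_t>0$. These facts give (4).

**The procedure.** Problem (3) has the form (2), with $G=K-\mu I$, $\nu=\mu+\gamma$ and
$$h_i(z)=c_i(z)+\frac\mu2\|z\|^2+\frac\gamma2\|z-\alpha_i\|^2 .$$
The domain of $h_i$ is $P_i$ for $i\ne t$, and $\{0\}$ for $i=t$. Thus $G$ and $\nu$ do not depend on $t$. By Proposition 1, each minimization in step 2 costs $O(L\log L)$.

Let $\eta=\varepsilon^2/(4R^2)$, so that $g_t\le2\eta$ implies $r_t\le\varepsilon$. In stage $j=0,1,\dots$, put
$$\gamma_j=4^{-j}R^2,\qquad\kappa_j=\max\Big\{1,\frac R{\sqrt{\mu+\gamma_j}}\Big\},\qquad q_j=\Big\lceil2\kappa_j\log\Big(2+\frac{112\,nN\kappa_j^3\Gamma^2H^2}{\eta^2}\Big)\Big\rceil .$$
Run $q_j$ sweeps on the $n$ problems (3) with $\gamma=\gamma_j$, using fresh random indices. Start problem $t$ from $\alpha$ with row $t$ set to zero. Then evaluate all $\hat m_t$ and $r_t$ at $\beta=\alpha-a$, and stop if every $r_t\le\varepsilon$. This evaluation needs one product with $K$, within the cost bound for a sweep.

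**The cost.** Apply Lemma 1, Markov's inequality and a union bound over $t$. With probability at least $7/8$, stage $j$ ends with $H\|\beta-\beta^{t,\gamma_j}\|\le\eta$ for all $t$. No independence between the problems is needed.

Let $j^*$ be the least $j\ge0$ with $2\gamma_j\Gamma B\le\eta$. Then
$$2^{j^*}\le1+6R^2\sqrt{\Gamma B}/\varepsilon,\qquad\kappa_{j^*}\le\min\{2^{j^*},R/\sqrt\mu\}.$$
By Lemma 3(b), each stage $j\ge j^*$ stops the procedure with probability at least $7/8$. Stage $j^*+i$ is therefore reached with probability at most $8^{-i}$. Since $\kappa_j\le\kappa_{j+1}\le2\kappa_j$, the expected number of sweeps is at most
$$(j^*+1)q_{j^*}+\sum_{i\ge1}8^{-i}\,O\big(2^i(1+i)\,q_{j^*}\big)=\tilde O(\kappa_{j^*}).$$
Lemma 2 now gives (5). The last assertion follows from $B\le2\Gamma=O(C\sqrt N)$. ∎

The same bound on the number of sweeps holds when the procedure is run on any subset of the indices $t$.

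### A.6 Proof of Theorem 2

Call $t$ *settled* once an interval from Lemma 3(a) excludes zero, and *open* otherwise. The l.o.o outcome of a settled index is known with certainty. A radius of at most $\varepsilon$ settles every $t$ with $|m_t|>2\varepsilon$. Hence, after a round at accuracy $\varepsilon$,
$$\mathbb E[\text{number of open indices}]\le2\rho n\varepsilon.\tag{9}$$

**(a)** Apply Theorem 1 with $\varepsilon=2^{-j}$, for $j=1,2,\dots$, until every index is settled. Round $j$ has expected cost $j^{O(1)}\tilde O(LN^\omega R/\sqrt\mu)$, uniformly over the data. By (9), round $j+1$ occurs with probability at most $\min\{1,2\rho n2^{-j}\}$. Summing over $j$ proves (a).

**(b)** We use two known results.

*Rectangular multiplication.* Let $\omega(k)$ be the infimum of the exponents for multiplying an $s\times s$ matrix by an $s\times\lceil s^k\rceil$ matrix. It is the same over $\mathbb R$ and $\mathbb C$, and it is convex in $k$ (Lotti & Romani, 1983). Moreover, $\omega(1)\le9/4$ and $\omega(0.465)=2$ (OpenAI, 2026a,b). For $0.465\le k\le1$, Lemma 2 therefore applies with
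$$\omega_k=2.251-0.467(1-k).$$

*Interior point method* (Lee et al., 2019, Theorems 1.1 and 4.2). Consider $\min\{c^\top x:Ax=0,\ x\in X\}$ in $M$ variables, where $A$ has independent rows. Suppose $X$ is a product of compact convex sets of constant dimension, each given with an explicit self-concordant barrier and its minimizer. Suppose also that $\|x\|\le D_X$ on $X$. A randomized algorithm finds $x\in X$ with
$$c^\top x\le\mathrm{opt}+\zeta D_X\|c\|,\qquad\|Ax\|_1\le3\zeta D_X\sum_{i,j}|A_{ij}|.$$
Its expected cost is $M^{\chi+o(1)}\log^{O(1)}(M/\zeta)$, where $\chi=\max\{\omega(1),(5-k_0)/2,13/6\}$ for any $k_0$ with $\omega(k_0)=2$. Thus we may take $\chi=2.2675$.

**First**, we show that one index can be brought to radius $\varepsilon$ at cost $\tilde O(N^{2.268})$. Rescale so that $R=1$; this replaces $\Gamma$ by $R^2\Gamma$ and leaves the margins unchanged. Put $\eta=\varepsilon^2/4$ and $\gamma=\min\{1,\eta/(4\Gamma^2)\}$. Delete row and column $t$, and compute a Cholesky factorization $K+\gamma I=Z^\top Z$ in matrix multiplication time. Up to a constant, the objective in (3) is
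$$Q(a)=\tfrac12\|Za\|^2-\gamma\langle\alpha,a\rangle+\sum_ic_i(a_i).$$
We put it in the required form as follows.

- A training entry $a_{il}$ ranges over $[0,C]$ if $l=y_i$, and over $[-C,0]$ otherwise.
- A universum entry is written $a_{il}^+-a_{il}^-$, with $a_{il}^+\in[0,C^*]$ and $a_{il}^-\in[0,LC^*]$. In $c_i$, replace $|a_{il}|$ by $a_{il}^++a_{il}^-$.
- Introduce pairs $(z_{il},s_{il})$ with $z_{il}^2\le s_{il}\le D_0=(N+1)\Gamma^2$, and replace $\|Za\|^2$ by $\sum s_{il}$. Use the barrier $-\log(s-z^2)-\log(D_0-s)$, which is minimized at $(0,D_0/2)$. The intervals have their usual logarithmic barriers.
- Impose the independent equations $z=Za$ and $\sum_la_{il}=0$.

This program has $O(N)$ variables and optimal value $\min_{P^t}Q$.

Given the algorithm's output, restore each row sum of $a$ to zero by shrinking the entries whose sign is in surplus. The result lies in $P^t$, and it moves by at most the constraint violation in $\ell_1$ norm. All coefficients and ranges are bounded by a polynomial in $N$, $1+\Gamma$ and $1+\Delta$. Hence $Q(a)\le\min Q+\zeta\Pi$ for another such polynomial $\Pi$.

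Since $Q$ is $\gamma$-strongly convex, $a$ is within $\sqrt{2\zeta\Pi/\gamma}$ of its minimizer. Choose $\zeta=\gamma\eta^2/(2\Pi H^2)$. Lemma 3(b) and $B\le2\Gamma$ then give $g_t\le2\eta$, so $r_t\le\varepsilon$. We check the radius and repeat the call if it has failed.

**Second**, run the procedure of Theorem 1 on the open indices with $\varepsilon=N^{-j/100}$, for $j=1,\dots,33$. Put $k=1-(j-1)/100$. By (9), the number $b$ of indices entering round $j$ satisfies $\mathbb Eb\le2\rho N^k$; for $j=1$ this is immediate. Given the data and the earlier rounds, the expected number of sweeps is
$$\tilde O\big((1+R^2\Gamma/\sqrt N)\,N^{1/2+j/100}\big).$$
By Lemma 2, round $j$ has expected cost $\tilde O\big(\rho(1+R^2\Gamma/\sqrt N)N^{\xi_j}\big)$, where
$$\xi_j=\frac12+\frac j{100}+2.251-0.467\,\frac{j-1}{100}\le\xi_{33}<2.932 .$$

**Third**, treat the remaining indices one at a time as in the first step, with $\varepsilon=2^{-j}N^{-0.33}$ for $j=1,2,\dots$. By (9), at most $4\rho2^{-j}N^{0.67}$ indices enter round $j$ in expectation. Each costs $j^{O(1)}\tilde O(N^{2.268})$. The total is $\tilde O(\rho N^{2.938})$, which proves (b). ∎

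For the exponent $2.99$, use instead $\omega(1)\le2.371552$, $\omega(0.6)\le2.092631$ and $\omega(0.32)=2$ (Vassilevska Williams et al., 2024). These allow $\omega_k=2.372-0.697(1-k)$ for $k\ge0.6$, and $\chi<2.372$. Take $\varepsilon=N^{-j/1000}$ for $j\le385$ in the second step. The second and third steps then have exponents at most $2.9894$ and $2.987$.

### A.7 Proof of Proposition 2

Take $L=2$, $m=0$, $C=1$ and the linear kernel on $\mathbb R$. Let $x_1=x_2=2$ belong to class 1, and let $x_3=2.1$ belong to class 2. With $z_i=a_{iy_i}\in[0,1]$ and $v=2z_1+2z_2-2.1z_3$, the dual objective is
$$W=z_1+z_2+z_3-v^2 .$$
The scores at $x$ are $(vx,-vx)$. The partial derivatives of $W$ are $1-4v$ in $z_1$ and $z_2$, and $1+4.2v$ in $z_3$.

Thus $z=(0.5875,0.5875,1)$, which has $v=1/4$, is optimal. Samples 1 and 2 have Type 1, and sample 3 has Type 2. In the span problem (6) of DCS for $t=1$, raising $z_2$ to $1$ is feasible. It gives
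$$S_1^2\le2\,\big(2(0.5875-0.4125)\big)^2=0.245,$$
and the same holds for $S_2^2$. Since $D=0.1$, we have $\max\{\sqrt2D,1/\sqrt C\}=1$. Their bound counts only sample 3 and equals $1/3$.

Without sample 1, the point $z_2=z_3=1$ has $v=-0.1$. Both partial derivatives are positive there, so it is optimal. Hence $m_1=-0.4$, and by symmetry $m_2=-0.4$. Without sample 3, the optimum has $v=1/4$, so $m_3=-1.05$. ∎

### A.8 Proof of Proposition 3

Let the graph have adjacency matrix $A$ and degrees $d_v$. We may assume that $p$ is large. Put $\delta=p^{-5}$ and
$$E=-\delta A+\delta^2\operatorname{diag}(d_v)+\delta^3I,\qquad J=\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad K=I+E\otimes J.$$
The matrix $K$ has size $N=2p$ and is built in $O(p^2)$ operations. Since $\|E\|_{\rm op}\le2\delta p$, we have $\frac12I\preceq K\preceq2I$. Give every sample the label 1. (Balanced classes can be obtained by flipping the label and negating the feature vector of half the samples, which changes no margin.)

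With $a_i=(z_i,-z_i)$, the dual objective is $\mathbf 1^\top z-z^\top Kz$ on $[0,1]^N$. Because $K\mathbf 1=\mathbf 1$, its maximizer is $z=\frac12\mathbf 1$, so $\alpha$ is known. Consider
$$z^t=\frac12\Big(\mathbf 1-\frac{K^{-1}e_t}{(K^{-1})_{tt}}\Big).$$
Its $t$-th entry is zero. Its other entries lie in $(0,1)$, since $K^{-1}$ is close to $I$, and the gradient vanishes in those coordinates. It is therefore the l.o.o solution, and
$$m_t=2(Kz^t)_t=1-\frac1{(K^{-1})_{tt}} .$$

The matrix $J$ is a projection, so $K^{-1}=I\otimes(I-J)+(I+E)^{-1}\otimes J$. If $t$ is one of the two samples attached to vertex $v$, then
$$(K^{-1})_{tt}=\tfrac12+\tfrac12\big((I+E)^{-1}\big)_{vv}.$$
The diagonal entries of the first three powers of $E$ are
$$E_{vv}=\delta^2d_v+\delta^3,\qquad(E^2)_{vv}=\delta^2d_v+O(\delta^4p^2),\qquad(E^3)_{vv}=-\delta^3(A^3)_{vv}+O(\delta^4p^3).$$
The rest of the Neumann series is $O(\delta^4p^4)$. Hence
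$$(K^{-1})_{tt}=1+\tfrac12\delta^3\big((A^3)_{vv}-1+O(1/p)\big).$$

Now $(A^3)_{vv}$ is twice the number of triangles through $v$. So $m_t<0$ exactly when $v$ lies in no triangle. In every case $|m_t|\ge\delta^3/8\ge N^{-15}$, so the Assumption holds with $\rho=N^{15}$. The graph contains a triangle if and only if $R_{l.o.o}<1$. ∎
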